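\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Var}{{\rm Var}}

\begin{document}

\title{\bf Sharp analogues of Tomaszewski's theorem for weighted Bernoulli sums and infinitely divisible distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}\ For a random variable $X$ with finite variance, let $Q(X):=P(|X-E[X]|\leq\sqrt{\Var(X)})$. By Tomaszewski's theorem, $Q(X)\geq 1/2$ for every weighted sum of independent fair coins. We prove that $Q(X)\geq 1/4$ for every weighted sum of independent Bernoulli random variables with arbitrary parameters, and that $Q(X)\geq 1/e$ for every infinitely divisible $X$ with finite variance. Both constants are best possible. The second result solves an open problem of Zhang, Hu and Sun. It also implies that the infimum of $Q$ over all sums of $n$ independent and identically distributed random variables with finite variance tends to $1/e$ as $n\to\infty$.

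\section{Introduction and main results}

Let $B(n,p)$ be a binomial random variable and $N_\lambda$ a Poisson random variable with mean $\lambda$. For $X$ with finite variance, put
$$
Q(X):=P\left(|X-E[X]|\leq\sqrt{\Var(X)}\right),\quad
Q^\circ(X):=P\left(|X-E[X]|<\sqrt{\Var(X)}\right).
$$
Chebyshev's inequality gives no information on these probabilities, and in general they can be arbitrarily small. {\it Tomaszewski's theorem}, proved by Keller and Klein \cite{KK}, asserts that $Q(X)\geq 1/2$ if $X$ is a linear combination of independent Rademacher random variables. Earlier bounds include $3/8$ (Holzman and Kleitman \cite{HK}), $1/3$ (Ben-Tal et al.\ \cite{BNR}) and $0.427685$ (Boppana et al.\ \cite{BHZ}). All of them concern symmetric summands.

For biased coins with equal weights, Guo, Hu and Wang \cite{GHW} proved that
\begin{align}\label{ghw}
\min_{k=0,1,\ldots,n}Q(B(n,k/n))=\left(1-\frac1n\right)^{n-1},\quad n\geq 2,
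\end{align}
which decreases to $1/e$. Recent work on more general asymmetric sums has dealt with one-sided events, such as a weighted Bernoulli sum reaching its mean (\cite{MS}, \cite{WB}) and the event in Feige's conjecture (\cite{Fu}, \cite{NW}). We know of no earlier sharp two-sided bound that allows arbitrary weights and arbitrary biases.

The same question has been studied for many particular infinitely divisible distributions, among them the Gamma, Laplace, log-normal, geometric and Poisson distributions (see \cite{ZHS} and the papers cited there). Let $\mathcal I$ be the family of all infinitely divisible random variables with finite variance, and let $\mathcal I_0$ consist of those with positive variance. Zhang, Hu and Sun \cite{ZHS} introduced
$$
P_{\mathcal I}:=\inf_{X\in\mathcal I}Q(X),\qquad P_{\mathcal I_0}:=\inf_{X\in\mathcal I_0}Q^\circ(X).
$$
They proved $P_{\mathcal I}\geq P_{\mathcal I_0}>0$ by a compactness argument, which gives no explicit lower bound. From examples they obtained $P_{\mathcal I}<0.4658$ and $P_{\mathcal I_0}\leq 1/e$, and they posed the determination of the two constants as an open problem.

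In this paper we find the best constant for weighted Bernoulli sums and solve the problem of \cite{ZHS}. Let $\mathcal B$ be the family of all sums $\sum_{k=1}^na_k\xi_k$, where $n\geq1$, the $a_k$ are real, and the $\xi_k\sim B(1,p_k)$ are independent with arbitrary $p_k\in[0,1]$. Up to translation, these are all finite sums of independent two-valued random variables.

\begin{thm}\label{thm-B}
Let $X\in\mathcal B$ have positive variance. Then $Q^\circ(X)\geq 1/4$, unless $X$ takes exactly two values, each with probability $1/2$. Moreover,
$$
\inf_{X\in\mathcal B}Q(X)=\frac14 .
$$
\end{thm}

\begin{thm}\label{thm-I}
Every $X\in\mathcal I_0$ satisfies $Q^\circ(X)\geq 1/e$. Equality holds if and only if $X$ has the distribution of $aN_1+b$ for some real $a\neq0$ and $b$. Moreover,
$$
P_{\mathcal I}=P_{\mathcal I_0}=\frac1e .
$$
\end{thm}

To state some consequences, let $m_n$ be the infimum of $Q(X_1+\cdots+X_n)$ over all independent and identically distributed (i.i.d.) $X_1,\ldots,X_n$ with finite variance. For $0<p<1$, let $c(p)$ be the infimum of $Q(X)$ over those $X\in\mathcal B$ in which every $p_k$ equals $p$. In this notation, Tomaszewski's theorem reads $c(1/2)=1/2$.

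\begin{cor}\label{cor}
{\rm (i)} For each $n$, let $S_n$ be a finite sum of independent centered random variables $X_{n,k}$, with $\Var(S_n)=1$. If $\max_kP(|X_{n,k}|>\delta)\to0$ for every $\delta>0$, then
$$
\liminf_{n\to\infty}P(|S_n|<1)\geq\frac1e .
$$
{\rm (ii)} $\lim_{n\to\infty}m_n=1/e$.

\noindent{\rm (iii)} For $p\neq1/2$ we have $1/4\leq c(p)\leq\max\{p,1-p\}^2$. Furthermore,
$$
\lim_{p\to1/2,\ p\neq1/2}c(p)=\frac14,\qquad \lim_{p\to0}c(p)=\frac1e .
$$
\end{cor}

By (ii), the binomial minimum (\ref{ghw}) is asymptotically the minimum over all i.i.d.\ sums with finite variance. By (iii), Tomaszewski's constant is discontinuous in $p$: an arbitrarily small bias lowers it from $1/2$ to about $1/4$. We do not determine $m_n$ for fixed $n$, or $c(p)$ for fixed $p\neq1/2$.

\section{Proofs}

Both theorems come from computing $E[Xf(X)]$ for a truncated linear function $f$, in the manner of Stein's method and the zero bias transformation of Goldstein and Reinert \cite{GR}. Subsections 2.1 and 2.2 prove Theorem \ref{thm-B}, for which one fixed $f$ is enough. Subsections 2.3--2.5 prove Theorem \ref{thm-I}, for which $f$ is fitted to the jumps of $X$. Subsection 2.6 proves Corollary \ref{cor}. We write $E[Z;A]$ for $E[Z\mathbf 1_A]$ and $x^+$ for $\max\{x,0\}$.

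\subsection{A two-point inequality}

Define $\varphi(x):=\max\{-1,\min\{x,1\}\}$.

\begin{pro}\label{pro-two}
Let $a>0$, $0<p<1$ and $q=1-p$. Suppose that $a<2$ or $\min\{p,q\}\leq1/4$. Then there are $b\in\mathbb R$ and $\lambda>0$ such that the function
$$
G(x):=x\varphi(x)+bx+\lambda\left(4\cdot\mathbf 1_{\{|x|<1\}}-1\right)
$$
satisfies
\begin{align}\label{two}
qG(x)+pG(x+a)\geq\frac{\varphi(x+a)-\varphi(x)}{a},\quad\forall x\in\mathbb R.
\end{align}
\end{pro}

\noindent{\bf Proof:} The substitution $(p,b,x)\mapsto(q,-b,-x-a)$ preserves (\ref{two}), so we may assume $p\leq1/2$. The right side of (\ref{two}) is at most $1$. It vanishes if $x\geq1$ or $x+a\leq-1$.

\smallskip
{\it Case 1}: $a<2$. Take $\lambda=1/2$. For any $|b|\leq1/2$, we have
$$
G(x)\geq\left\{
\begin{array}{ll}
\frac12-b\geq0,& x\leq-1,\\[3pt]
\frac32-\frac{b^2}4>1,& |x|<1,\\[3pt]
\frac12+b\geq0,& x\geq1.
\end{array}\right.
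$$
Hence (\ref{two}) holds when $x$ and $x+a$ lie in the same one of these three regions. Since $a<2$, they otherwise lie in adjacent regions, and it suffices to choose $b$ with
\begin{align}\label{adj}
q\left(\frac12-b\right)+p\left(\frac32-\frac{b^2}4\right)\geq1,\qquad
q\left(\frac32-\frac{b^2}4\right)+p\left(\frac12+b\right)\geq1.
\end{align}
If $p\geq1/4$, take $b=p-q$. The left sides in (\ref{adj}) are then $1+b^2(3-b)/8$ and $1+b^2(3+b)/8$. If $p<1/4$, take $b=-1/2$. The left sides are then $q+23p/16$ and $23q/16$. All four numbers are at least $1$.

\smallskip
{\it Case 2}: $a\geq2$ and $p\leq1/4$. Take $\lambda=1/3$ and $b=-2/3$. Then $G\geq0$ on $\mathbb R$, which settles $x\geq1$. For $x\leq-1$ we have $qG(x)\geq\frac34\cdot\frac43=1$. For $|x|<1$ we have
$$
qG(x)\geq\frac34\left(x^2-\frac{2x}3+1\right)\geq\frac{1-x}2\geq\frac{\varphi(x+a)-\varphi(x)}a .
$$
This proves (\ref{two}). \hfill$\Box$

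\subsection{The case of weighted Bernoulli sums}

We now prove Theorem \ref{thm-B}. Discard constant summands, replace $\xi_k$ by $1-\xi_k$ when $a_k<0$, and standardize. We may then assume that
$$
X=\sum_{k=1}^na_k(\xi_k-p_k),\qquad a_k>0,\qquad 0<p_k<1,\qquad\sum_{k=1}^nv_k=1,
$$
where $q_k:=1-p_k$ and $v_k:=a_k^2p_kq_k$. Put $P_0:=P(|X|<1)$.

\smallskip
{\it Case 1}: every pair $(a_k,p_k)$ satisfies the assumption of Proposition \ref{pro-two}. Let $G_k$ and $\lambda_k$ be given by that proposition. The variable $Z_k:=X-a_k\xi_k$ is independent of $\xi_k$. By (\ref{two}) and $E[X]=0$,
\begin{align*}
E[a_k(\xi_k-p_k)\varphi(X)]
&=v_kE\left[\frac{\varphi(Z_k+a_k)-\varphi(Z_k)}{a_k}\right]\\
&\leq v_kE[q_kG_k(Z_k)+p_kG_k(Z_k+a_k)]\\
&=v_kE[G_k(X)]\\
&=v_kE[X\varphi(X)]+v_k\lambda_k(4P_0-1).
\end{align*}
Sum over $k$. The term $E[X\varphi(X)]$ cancels, and we are left with $(4P_0-1)\sum_kv_k\lambda_k\geq0$. Thus $P_0\geq1/4$.

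\smallskip
{\it Case 2}: some pair, say the first, has $a_1\geq2$ and $1/4<p_1<3/4$. Replacing $X$ by $-X$ and each $\xi_k$ by $1-\xi_k$ if necessary, we assume $p_1\leq1/2$. Put $m:=a_1p_1$ and $Z:=X-a_1(\xi_1-p_1)$. Then $m>1/2$, $m^2\leq v_1\leq1$, and
$$
\Var(Z)=1-m(a_1-m)\leq(1-m)^2.
$$
If $m=1$, then $v_1=1$ and $p_1=1/2$, which is the exception in the theorem. Otherwise $\delta:=1-m\in(0,1/2)$, and Markov's inequality gives
$$
P(|Z-\delta|\geq2\delta)\leq\frac{\Var(Z)+\delta^2}{4\delta^2}\leq\frac12 .
$$
On the event $\{\xi_1=0,\ |Z-\delta|<2\delta\}$, we have $X=Z+\delta-1\in(-1,4\delta-1)\subset(-1,1)$. By independence, $P_0\geq q_1/2\geq1/4$.

\smallskip
In the exceptional case, and when $\Var(X)=0$, we have $Q(X)=1$. Hence $Q\geq1/4$ on all of $\mathcal B$.

For sharpness, let $0<p<1/2$, $q=1-p$ and $\gamma=(1-2p)/(2q)$. Consider $X=\xi_1-\gamma\xi_2$ with $p_1=p_2=p$. When $(\xi_1,\xi_2)$ equals $(0,1)$, $(1,1)$ and $(1,0)$, the value of $X-E[X]$ is $-1/2$, $1/2$ and $1/2+\gamma$, respectively. On the other hand,
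$$
\Var(X)=pq+\frac pq\cdot\frac{(1-2p)^2}4<pq+\frac{(1-2p)^2}4=\frac14 .
$$
So none of these three outcomes is within one standard deviation of the mean, and
\begin{align}\label{example}
Q(\xi_1-\gamma\xi_2)\leq(1-p)^2.
\end{align}
Letting $p\uparrow1/2$ completes the proof of Theorem \ref{thm-B}. \hfill$\Box$

\subsection{Tails of an infinitely divisible distribution}

In Subsections 2.3--2.5, $X$ is infinitely divisible with mean $0$ and variance $1$. By Kolmogorov's formula \cite{GK}, there is a random variable $D$ such that
$$
\psi(t):=E[e^{itX}]=\exp\left(E\left[\frac{e^{itD}-1-itD}{D^2}\right]\right),
$$
where the fraction means $-t^2/2$ if $D=0$. Let $U$ be uniform on $(0,1)$, take $X,D,U$ independent, and set $Y:=UD$. Then $X+Y$ has a density, and
\begin{align}\label{stein}
E[Xf(X)]=E[f'(X+Y)]\quad\mbox{for every Lipschitz function } f.
\end{align}
This identity is known (see Arras and Houdr\'e \cite{AH} and the discussion in Daly \cite{Da}), and it can be checked as follows. By \cite{GR}, there is a variable $X^*$ with a density such that $E[Xf(X)]=E[f'(X^*)]$ for all Lipschitz $f$. The choice $f(x)=e^{itx}$ gives $E[e^{itX^*}]=-\psi'(t)/t=\psi(t)E[e^{itY}]$, so $X^*$ has the distribution of $X+Y$.

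For $t\geq0$, define
$$
H_\pm(t):=P(\pm Y>t)=E\left[\left(1-t/|D|\right)^+;\ \pm D>0\right].
$$
These functions are continuous, convex and nonincreasing. Put
$$
\beta_\pm:=P(0<\pm Y\leq1)+\frac12P(Y=0),\qquad
\varepsilon_\pm:=H_\pm(1),\qquad\varepsilon:=\varepsilon_++\varepsilon_- .
$$
Then
\begin{align}\label{mass}
\beta_++\beta_-+\varepsilon=1,\qquad H_\pm(0)-\varepsilon_\pm\leq\beta_\pm .
\end{align}
Finally, let $d:=3-e$ and, for $0\leq\eta\leq1$,
$$
T_\pm:=E[|X|;\ \pm X\geq1],\qquad A_\pm:=1-d\beta_\pm,\qquad
R_\pm(\eta):=\varepsilon_\mp+\frac{H_\mp(\eta)-\varepsilon_\mp}{1+\beta_\pm}.
$$
The reflection $(X,Y)\mapsto(-X,-Y)$ exchanges the subscripts $+$ and $-$ throughout.

\begin{pro}\label{pro-tail}
For either choice of sign and any $0\leq\eta\leq1$,
\begin{align}
P(\pm X\geq1)&\leq A_\pm T_\pm,\label{tail-a}\\
P\left(\pm X\geq1,\ \pm(X+Y)<1-\eta\right)&\leq R_\pm(\eta)T_\pm.\label{tail-b}
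\end{align}
\end{pro}

\noindent{\bf Proof:} By reflection, we need only treat the upper sign. Let $W$ be a Lipschitz function that vanishes on $(-\infty,1]$ and is nondecreasing and concave on $[1,\infty)$. Let $W'\geq0$ be its right derivative. On $[0,1]$, the distribution of $Y$ consists of a nonincreasing density and possibly an atom at $0$, with total mass at least $\beta_+$. So for $x\geq1$, Chebyshev's integral inequality gives $E[W'(x+Y)]\geq\beta_+\int_0^1W'(x+t)\,dt$. By (\ref{stein}),
\begin{align}\label{concave}
E[XW(X)]\geq\beta_+E[W(X+1)-W(X);\ X\geq1].
\end{align}

To prove (\ref{tail-a}), consider the decreasing convex function
$$
\tau(x):=\int_0^1u^xe^{1-u}\,du,\quad x\geq1.
$$
We have $\tau(1)=e-2=1-d$. Integration by parts and convexity give
$$
\rho(x):=\tau(x)-\tau(x+1)=1-x\tau(x),\qquad\rho(x)\leq\rho(1)=d.
$$
Apply (\ref{concave}) with $W(x)=\tau(1)-\tau(x)$ for $x\geq1$. We get
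\begin{align*}
(1-d)T_+&\geq E[X\tau(X)+\beta_+\rho(X);\ X\geq1]\\
&=E[1-(1-\beta_+)\rho(X);\ X\geq1]\\
&\geq(1-d+d\beta_+)P(X\geq1).
\end{align*}
Since $A_+(1-d+d\beta_+)=1-d+d^2\beta_+(1-\beta_+)\geq1-d$, this proves (\ref{tail-a}).

To prove (\ref{tail-b}), let $J:=E[(2-X)^+;\ X\geq1]$ and take $W(x)=\min\{x-1,1\}$ for $x\geq1$. For such $x$, both $W(x+1)-W(x)$ and $1-W(x)$ equal $(2-x)^+$. By (\ref{concave}),
$$
T_+=E[X(2-X)^+;\ X\geq1]+E[XW(X)]\geq(1+\beta_+)J.
$$
Also, $H_-$ is convex and is at most $\varepsilon_-$ on $[\eta+1,\infty)$. Thus for $x\geq1$,
$$
P(x+Y<1-\eta)=H_-(\eta+x-1)\leq\varepsilon_-+(2-x)^+\left(H_-(\eta)-\varepsilon_-\right).
$$
Hence the left side of (\ref{tail-b}) is at most $\varepsilon_-P(X\geq1)+(H_-(\eta)-\varepsilon_-)J$. Now use $P(X\geq1)\leq T_+$ and $J\leq T_+/(1+\beta_+)$. \hfill$\Box$

\subsection{Construction of the function $f$}

Define
$$
r_\pm:=\min_{0\leq\eta\leq1}\{\eta+R_\pm(\eta)\},\qquad g:=1-r_+-r_-,
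$$
and let $\eta_\pm$ be points where the minima are attained. Taking $\eta=0$ and using (\ref{mass}), we find that
\begin{align}\label{rg}
0\leq\eta_\pm\leq r_\pm\leq\varepsilon_\mp+\frac{\beta_\mp}{1+\beta_\pm},\qquad
g\geq\frac{\beta_+\beta_-}{1+\beta_+}+\frac{\beta_+\beta_-}{1+\beta_-}\geq\beta_+\beta_- .
\end{align}
Put $C:=e-1=2-d$. Let $\ell$ be the affine function with $\ell(-1+r_-)=-A_-$ and $\ell(1-r_+)=A_+$, that is,
$$
\ell(x):=L(x+1-r_-)-A_-,\qquad L:=\frac{A_++A_-}{1+g}=\frac{C+d\varepsilon}{1+g}.
$$
Set $b_\pm:=\pm(1-\eta_\pm)$. Then $-1\leq b_-\leq0\leq b_+\leq1$, $b_+-b_-\geq1$, and
\begin{align}\label{ends}
\pm\ell(b_\pm)=A_\pm+LR_\pm(\eta_\pm)>0.
\end{align}
Let $f$ be the continuous function that equals $\ell$ on $[b_-,b_+]$ and is constant on each side of this interval. Define
$$
h(x):=xf(x)-LP(b_-<x+Y<b_+).
$$
By (\ref{stein}), $E[h(X)]=0$. Proposition \ref{pro-tail} will control the contribution of $\{|X|\geq1\}$ to this expectation, and the next result controls the rest.

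\begin{pro}\label{pro-h}
For all $|x|<1$, we have $h(x)\geq-C$. If equality holds at some such $x$, then $g=\varepsilon=0$.
\end{pro}

\noindent{\bf Proof:} Reflection turns $h(x)$ into $h(-x)$, so we may assume $x\geq0$. For $x\geq b_+$,
$$
h(x)=x\ell(b_+)-L\left[H_-(x-b_+)-H_-(x-b_-)\right].
$$
This is strictly increasing in $x$, by (\ref{ends}) and the convexity of $H_-$. It is therefore enough to prove both assertions for $0\leq x\leq b_+$. Fix such an $x$, and put
$$
y:=H_+(1-x)+H_-(1+x)+(1-r_-)x,\qquad z:=\frac{\beta_-}{1+\beta_+}.
$$

By (\ref{mass}) and (\ref{rg}), $1-r_-\geq\beta_-$. By convexity and (\ref{mass}), $H_-(1+x)\geq\varepsilon_--\beta_-x$. It follows that
\begin{align}\label{y}
y\geq\beta_-x,\qquad y\geq H_+(1-x)+\varepsilon_-\geq\varepsilon .
\end{align}
Taking $\eta=1-x$ in the definition of $r_-$ gives $r_-\leq1-x+H_+(1-x)$. Together with (\ref{rg}) and (\ref{y}), this yields
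\begin{align}\label{x}
x\leq g+r_++H_+(1-x)\leq g+z+y.
\end{align}

Since $P(b_-<x+Y<b_+)\leq1-H_+(1-x)-H_-(1+x)$ and $A_-\leq1$, we have $h(x)\geq-x-L(1-y-x^2)$. Using $\varepsilon\leq y$, we obtain
\begin{align*}
(1+g)(C+h(x))&\geq(1+g)(C-x)-(C+d\varepsilon)(1-y-x^2)\\
&\geq(C-x)g+(C-d)y+Cx^2-x=:M.
\end{align*}
It remains to show that $M\geq0$, with equality only if $g=y=0$. We will use
$$
C=1.718\ldots>\frac{12}7,\qquad C-d=2e-4=1.436\ldots>\frac{10}7,
$$
and distinguish four cases, which together cover all possibilities.

\smallskip
{\it Case 1}: $x<g$. Then
$$
M>(C-x)x+Cx^2-x=(C-1)(x+x^2)\geq0.
$$

{\it Case 2}: $\beta_-\geq0.7$. By (\ref{y}), $x\leq10y/7$. Thus
$$
M\geq(C-1)g+\left(C-d-\frac{10}7\right)y.
$$

{\it Case 3}: $\beta_+\geq0.7$ and $x\geq g$. Here $\beta_-\leq\beta_+$, so (\ref{rg}) gives $g\geq2\beta_+z\geq7z/5$. By (\ref{x}), $x\leq12g/7+y$. Since also $Cx^2\geq xg$, we get
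$$
M\geq\left(C-\frac{12}7\right)g+(C-d-1)y.
$$

{\it Case 4}: $\beta_+<0.7$ and $\beta_-<0.7$. The numbers $1-\beta_+$ and $1-\beta_-$ both exceed $0.3$ and have sum at least $1$. By (\ref{mass}), (\ref{rg}) and (\ref{y}),
$$
g+y\geq\beta_+\beta_-+\varepsilon=(1-\beta_+)(1-\beta_-)\geq0.21.
$$
Hence
$$
M\geq(C-1)(g+y)+Cx^2-x\geq0.21(C-1)-\frac1{4C}>0.150-0.146>0.
$$

In Cases 1 and 4 we have $M>0$. In Cases 2 and 3 the coefficients of $g$ and $y$ are positive. This finishes the proof. \hfill$\Box$

\subsection{The case of infinitely divisible distributions}

We now prove Theorem \ref{thm-I}. Since $Q^\circ$ is unchanged by standardization, we may keep the assumptions of Subsection 2.3. By (\ref{ends}) and Proposition \ref{pro-tail},
\begin{align*}
E[h(X);\ \pm X\geq1]&\geq\left(A_\pm+LR_\pm(\eta_\pm)\right)T_\pm-LP\left(\pm X\geq1,\ \pm(X+Y)<1-\eta_\pm\right)\\
&\geq A_\pm T_\pm\geq P(\pm X\geq1).
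\end{align*}
Write $P_0:=P(|X|<1)$. Since $1+C=e$, we get
\begin{align}\label{final}
0=E[h(X)]\geq1-eP_0+E[h(X)+C;\ |X|<1].
\end{align}
The last expectation is nonnegative by Proposition \ref{pro-h}. Therefore $P_0\geq1/e$.

Suppose that $P_0=1/e$. Then (\ref{final}) shows that $h(x)=-C$ for some $|x|<1$, so $g=\varepsilon=0$. By (\ref{rg}), $\beta_+\beta_-=0$, and after a reflection we may assume $\beta_+=1$ and $\beta_-=0$. Then $0<Y\leq1$ almost surely, and hence $0<D\leq1$ almost surely. By (\ref{rg}) again, $r_+=0$, and so $r_-=1$. Taking $\eta=1/2$ in the definition of $r_-$, we obtain
$$
E\left[\left(1-\frac1{2D}\right)^+\right]=H_+(1/2)\geq\frac12 .
$$
This forces $D=1$ almost surely, which means that $X$ has the distribution of $N_1-1$. Conversely, $Q^\circ(N_1)=P(N_1=1)=1/e$. This settles the case of equality and shows that $P_{\mathcal I}\geq P_{\mathcal I_0}=1/e$.

Finally, for $0<\theta<1$, let $V_\theta:=N_{1-\theta}+\frac12N'_{2\theta}$, where $N'_{2\theta}$ is a Poisson variable with mean $2\theta$ independent of $N_{1-\theta}$. Then $V_\theta\in\mathcal I$, $E[V_\theta]=1$ and $\Var(V_\theta)=1-\theta/2<1$. Hence
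$$
Q(V_\theta)\leq P(N_{1-\theta}=1)+P(N'_{2\theta}\geq1)\longrightarrow\frac1e\quad\mbox{as }\theta\downarrow0.
$$
Thus $P_{\mathcal I}=1/e$. \hfill$\Box$

\subsection{The case of small summands}

It remains to prove Corollary \ref{cor}.

(i) The sequence $(S_n)$ is tight. Choose a subsequence along which $P(|S_n|<1)$ tends to its lower limit and $S_n$ converges in distribution to some $X$. By Khintchine's theorem \cite{GK}, every limit of row sums of an infinitesimal array of rowwise independent variables is infinitely divisible, and this applies to $X$. Uniform integrability gives $E[X]=0$, and Fatou's lemma gives $\Var(X)\leq1$. So $P(|X|<1)\geq1/e$, by Theorem \ref{thm-I} if $\Var(X)>0$ and trivially otherwise. Since $(-1,1)$ is open, the portmanteau theorem proves (i).

(ii) Standardized sums of $n$ nondegenerate i.i.d.\ variables satisfy the assumption of (i) by Chebyshev's inequality, even if their common distribution depends on $n$. Hence $\liminf m_n\geq1/e$. On the other hand, $m_n\leq(1-1/n)^{n-1}$ by (\ref{ghw}).

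(iii) We have $c(p)=c(1-p)$. The two bounds, and with them the first limit, follow from Theorem \ref{thm-B} and (\ref{example}).

Now let $p\to0$ and $q=1-p$. In a sum $\sum_ka_k(\xi_k-p)$ with variance $1$, we have $|a_k|p\leq\sqrt{p/q}$ for every $k$. So $P(|a_k(\xi_k-p)|>\delta)\leq p$ as soon as $\sqrt{p/q}\leq\delta$, and (i) gives $\liminf_{p\to0}c(p)\geq1/e$. For the upper bound, take $n=\lfloor1/p\rfloor$. Then $q<np\leq1$, so $\sqrt{npq}<np\leq1$, and no integer other than $1$ is within $\sqrt{npq}$ of $np$. Therefore
$$
c(p)\leq Q(B(n,p))\leq npq^{n-1}\longrightarrow\frac1e\quad\mbox{as }p\to0,
$$
which completes the proof. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{AH} B. Arras, C. Houdr\'e, On Stein's method for infinitely divisible laws with finite first moment, arXiv:1712.10051.

\bibitem{BNR} A. Ben-Tal, A. Nemirovski, C. Roos, Robust solutions of uncertain quadratic and conic-quadratic problems, SIAM J. Optim. 13 (2002), 535--560.

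\bibitem{BHZ} R. B. Boppana, H. Hendriks, M. C. A. van Zuijlen, Tomaszewski's problem on randomly signed sums, revisited, arXiv:2003.06433.

\bibitem{Da} F. Daly, Biasing with an independent increment: Gaussian approximations and proximity of Poisson mixtures, arXiv:2503.05586.

\bibitem{Fu} W. Fu, Y. Han, G. Wang, J. Yan, P. Zhang, Z. Zhou, Sharp small-deviation inequalities for sums of independent nonnegative random variables, arXiv:2607.23980.

\bibitem{GK} B. V. Gnedenko, A. N. Kolmogorov, Limit Distributions for Sums of Independent Random Variables, Addison-Wesley, 1954.

\bibitem{GR} L. Goldstein, G. Reinert, Stein's method and the zero bias transformation with application to simple random sampling, Ann. Appl. Probab. 7 (1997), 935--952.

\bibitem{GHW} Z.-Y. Guo, Z.-C. Hu, R.-Y. Wang, A note on the binomial distribution motivated by Chv\'atal's theorem and Tomasewski's theorem, arXiv:2503.15899.

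\bibitem{HK} R. Holzman, D. J. Kleitman, On the product of sign vectors and unit vectors, Combinatorica 12 (1992), 303--316.

\bibitem{KK} N. Keller, O. Klein, Proof of Tomaszewski's conjecture on randomly signed sums, Adv. Math. 407 (2022), 108558.

\bibitem{MS} A. Milojevi\'c, B. Sudakov, On the probability a weighted Bernoulli sum exceeds its mean, arXiv:2606.30287.

\bibitem{NW} Z. Nie, J. Wei, On Feige's conjecture, arXiv:2607.24528.

\bibitem{ZHS} J. Zhang, Z.-C. Hu, W. Sun, On the measure concentration of infinitely divisible distributions, arXiv:2310.03471.

\bibitem{WB} A sharp bound for weighted Bernoulli sums at their means, preprint, arXiv:2612.17934.

\end{thebibliography}

\end{document}
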